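# THE NUMBER OF GENERALIZED HESSIANS IN SECOND-ORDER OPTIMALITY CONDITIONS UNDER LICQ AND QUADRATIC GROWTH

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

For optimization problems with Lipschitz-continuous first derivatives, the second-order necessary condition supplies a generalized Hessian of the Lagrangian for each critical direction separately. We ask how many matrices are needed to serve all critical directions. Assume linear independence of active constraint gradients, quadratic growth with condition number $\kappa$, and $p\ge3$ weakly active constraints. We prove that $O((1+\ln\kappa)^{p-2})$ matrices suffice, whatever the number of variables, and that $O((1+\ln\kappa)^{\lfloor p/2\rfloor})$ suffice within any fixed semialgebraic family of problems. The latter order is attained by a semialgebraic family with bound constraints and strongly semismooth gradients. This determines the worst-case order for semialgebraic families for every $p\ge3$, and for arbitrary data when $p$ is 3 or 4.

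**Key words:** generalized Hessian, second-order optimality condition, critical cone, quadratic growth, weakly active constraint, semialgebraic family, semismooth SQP.

**AMS subject classifications.** 90C30, 90C46, 49J52.

## 1 Introduction

Let $\bar x$ be a local solution of the problem

$$\text{minimize } f(x)\quad\text{subject to } h(x)=0,\ g(x)\le0, \tag{1.1}$$

where $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^l$ and $g:\mathbb R^n\to\mathbb R^m$ have Lipschitz-continuous derivatives near $\bar x$. Throughout, we assume the linear independence constraint qualification (LICQ) and quadratic growth: for some $\gamma>0$,

$$f(x)\ge f(\bar x)+\frac\gamma2\|x-\bar x\|^2\quad\text{for all feasible } x \text{ near } \bar x. \tag{1.2}$$

Let $L(x,\lambda,\mu)=f(x)+\langle\lambda,h(x)\rangle+\langle\mu,g(x)\rangle$, and let $(\bar\lambda,\bar\mu)$ be the Lagrange multiplier. By *generalized Hessians* we mean the elements of the Clarke generalized Jacobian

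$$\Delta=\partial_x\frac{\partial L}{\partial x}(\bar x,\bar\lambda,\bar\mu).$$

Split the indices of active inequality constraints into $A_+$, where $\bar\mu_i>0$, and $A_0$, where $\bar\mu_i=0$. Thus $p=|A_0|$ is the number of weakly active constraints. Set

$$E=\{\xi\mid h'(\bar x)\xi=0,\ g'_{A_+}(\bar x)\xi=0\},\qquad B=-g'_{A_0}(\bar x)|_E.$$

By LICQ, $B$ maps $E$ onto $\mathbb R^p$. The critical cone is $C=\{\xi\in E\mid B\xi\ge0\}$.

Given $H_1,\ldots,H_N\in\Delta$, form the following model of (1.1):

$$\begin{array}{ll}\text{minimize}&\langle f'(\bar x),\xi\rangle+\frac12\max_j\langle H_j\xi,\xi\rangle\\ \text{subject to}&h'(\bar x)\xi=0,\ g'_{A_+\cup A_0}(\bar x)\xi\le0.\end{array} \tag{1.3}$$

The origin is a strict local solution of this model exactly when

$$\max_{j=1,\ldots,N}\langle H_j\xi,\xi\rangle>0\quad\forall\,\xi\in C\setminus\{0\}. \tag{1.4}$$

For $N=1$, (1.3) is the quadratic program underlying the analysis of semismooth SQP by Izmailov, Kurennoy and Solodov [10]. Their necessary second-order condition for strong regularity [10, Proposition 2.3] takes as a hypothesis that this program has a local solution at the reference point. With twice differentiable data, that follows from our assumptions. This suggests the question studied here: *without second derivatives, how many generalized Hessians does it take to build a model that retains the solution?*

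Let $\nu$ be the least $N$ for which (1.4) can be satisfied. We estimate $\nu$ in terms of $p$ and the condition number

$$\kappa=\frac{s_{\max}}{s_{\min}}\,\frac\ell\gamma,\qquad \ell=\max_{H\in\Delta}\|H\|,$$

where $s_{\max}$ and $s_{\min}$ are the largest and the smallest of the $p$ singular values of $B$. For bound constraints, $\kappa=\ell/\gamma$.

The necessary condition of Hiriart-Urruty, Strodiot and Nguyen [9] provides a matrix that depends on the critical direction. The recent conditions in terms of second-order subdifferentials [1, 11] are also stated direction by direction, while the sufficient condition of [12] requires positivity of all matrices in $\Delta$. Applying a directionwise condition on a net of the unit sphere gives $\nu=O(\kappa^{n-1})$, and we know of no better published estimate. The closest work on selecting from $\Delta$ appears to be [2], which asks whether some generalized Hessian is the Hessian of a smooth local minorant. For smooth problems with nonunique multipliers, the analogous selection of one multiplier for many directions is studied in [8].

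We show that the dependence on $\kappa$ is polylogarithmic. For $p\ge3$,

$$\nu=O\big((1+\ln\kappa)^{p-2}\big),$$

with a constant depending only on $p$. Our main result is that in any semialgebraic family of problems

$$\nu=O\big((1+\ln\kappa)^{\lfloor p/2\rfloor}\big),$$

with a constant depending on the family, and that this exponent is attained for every $p\ge3$. The two exponents agree for $p=3,4$. For arbitrary data and $p\ge5$, we do not determine the exact exponent.

Section 2 reduces the question to a covering problem for a monotone homogeneous function on an orthant. Section 3 proves the upper bounds, and Section 4 the lower bound. Section 5 states what remains open. Three auxiliary lemmas are collected in the Appendix.

We use the following notation. Set $k=\lfloor p/2\rfloor$. The vector of ones is $\mathbf 1$, the open orthant is $\mathbb R^p_{++}$, and $w\circ z$ is the componentwise product. For $K\ge1$,

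$$U(K)=\{u\in\mathbb R^p_{++}\mid \max\nolimits_i u_i\le K\min\nolimits_i u_i\}.$$

Homogeneity always means positive homogeneity. A *mollifier* is a smooth nonnegative function with compact support and unit integral.

A *semialgebraic family* of problems is given by data $(f,h,g)(x,\omega)$ that are semialgebraic jointly in $x$ and a finite-dimensional parameter $\omega$. Families of sets are defined similarly. We need four standard facts [5].

- (S1) Sets defined from semialgebraic data by first-order formulas are semialgebraic.
- (S2) A bounded semialgebraic function of one variable has one-sided limits.
- (S3) The number of connected components is uniformly bounded in a semialgebraic family of sets.
- (S4) For a semialgebraic map on a set of dimension $d$, the values whose fibers have dimension at least $j$ form a semialgebraic set of dimension at most $d-j$.

## 2 Reduction to the orthant

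We first replace the Lagrangian by a homogeneous function. No semismoothness is required for this.

**Proposition 2.1** *There exists a function $q:E\to\mathbb R$, homogeneous of degree 2 and with Lipschitz-continuous gradient, such that*

$$q(\xi)\ge\frac\gamma2\|\xi\|^2\quad\forall\,\xi\in C, \tag{2.1}$$

*and such that wherever $q'$ is differentiable, the quadratic form $q''$ is the restriction to $E$ of some $H\in\Delta$.*

**Proof.** Set $F(\xi)=L(\bar x+\xi,\bar\lambda,\bar\mu)-L(\bar x,\bar\lambda,\bar\mu)$, so that $F'(\xi)=O(\|\xi\|)$. For $\xi\in C$ and small $t>0$, LICQ provides points $x(t)=\bar x+t\xi+o(t)$ with $h(x(t))=0$ and $g_i(x(t))=t\langle g_i'(\bar x),\xi\rangle$ for all active $i$. These points are feasible, and $F(x(t)-\bar x)=f(x(t))-f(\bar x)$. Since $F(t\xi)-F(x(t)-\bar x)=o(t^2)$, (1.2) gives

$$\liminf_{t\to0+}t^{-2}F(t\xi)\ge\frac\gamma2\|\xi\|^2. \tag{2.2}$$

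On any ball in $\mathbb R^n$ and for large $T$, define

$$q_T(\xi)=\frac1T\int_T^{2T}e^{2s}F(e^{-s}\xi)\,ds.$$

These functions and their gradients vanish at 0, and the gradients have a common Lipschitz constant. Along some sequence $T\to\infty$, they therefore converge locally uniformly to a function $q$ with Lipschitz-continuous gradient. A shift of the integration variable gives $q_T(t\xi)-t^2q_T(\xi)=O(1/T)$ for fixed $\xi$ and $t>0$. Thus $q$ is homogeneous of degree 2, and (2.2) implies (2.1).

Let $\rho$ be a mollifier on $\mathbb R^n$. The matrix $(q_T*\rho)''(\xi)$ is an average of Hessians of $F$ at points tending to 0 as $T\to\infty$. Hence $(q*\rho)''(\xi)\in\Delta$ for all $\xi$.

Now restrict $q*\rho$ to $E$, convolve with a mollifier $\rho_E$ on $E$, and let $\rho$ shrink to the origin. As $\Delta$ is compact and convex, every Hessian of $q|_E*\rho_E$ is the restriction of an element of $\Delta$. At a point where $(q|_E)'$ is differentiable, its derivative is the limit of these Hessians as $\rho_E$ is rescaled towards the origin. So $q|_E$ has the required properties. ■

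In particular, $\gamma\le\ell$ whenever $C\ne\{0\}$. For semialgebraic data, (S2) shows that

$$q(\xi)=\lim_{t\to0+}t^{-2}F(t\xi). \tag{2.3}$$

Let $p\ge1$, and introduce the value function

$$\varphi(u)=\min\Big\{q(\xi)-\frac\gamma4\|\xi\|^2\ \Big|\ \xi\in E,\ B\xi\ge u\Big\},\quad u\in\mathbb R^p_{++}. \tag{2.4}$$

By (2.1), the minimum is attained and is positive. The function $\varphi$ is homogeneous of degree 2 and nondecreasing in each variable.

**Definition 2.1** An *averaged Hessian* is a matrix $M=\int\varphi(u)\rho''(u)\,du$, where $\rho$ is a mollifier supported in $\mathbb R^p_{++}$. Matrices $M_1,\ldots,M_N$ *cover* a set if $\max_j\langle M_ju,u\rangle\ge0$ for every $u$ in that set.

The next proof uses the combination of semiconcavity and a maximum principle familiar from viscosity theory [4].

**Proposition 2.2** *The function $\varphi$ is continuous, and for each averaged Hessian $M$ there exists $H\in\Delta$ such that*

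$$\langle H\xi,\xi\rangle\ge\frac\gamma2\|\xi\|^2+\langle MB\xi,B\xi\rangle\quad\forall\,\xi\in E. \tag{2.5}$$

**Proof.** Let $\mathcal M$ be the set of symmetric matrices $M$ satisfying (2.5) with some $H\in\Delta$. This set is closed, convex, and stable under subtraction of positive semidefinite matrices.

Write $\tilde q=q-\frac\gamma4\|\cdot\|^2$. If $\xi$ attains the minimum in (2.4), then

$$\varphi(u+B\zeta)\le\tilde q(\xi+\zeta)\quad\text{for all }\zeta\in E\text{ with }u+B\zeta>0, \tag{2.6}$$

with equality at $\zeta=0$. Since $B$ is onto and $\tilde q'$ is Lipschitz-continuous, there is a constant $c$ such that $\varphi-c\|\cdot\|^2$ has a supporting affine majorant at every point. This function is therefore concave, and $\varphi$ is continuous.

By Alexandrov's theorem [6, Sections 6.3 and 6.4], $\varphi$ has a second-order expansion at almost every $u$. Its matrix $\varphi''(u)$ is locally integrable, and the distributional Hessian of $\varphi$ equals $\varphi''(u)\,du$ minus a positive semidefinite measure. At a point of expansion, (2.6) allows us to apply Lemma A.1 to

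$$\zeta\mapsto\tilde q(\xi+\zeta)-\varphi(u)-\langle\varphi'(u),B\zeta\rangle-\tfrac12\langle\varphi''(u)B\zeta,B\zeta\rangle.$$

By Proposition 2.1 and compactness of $\Delta$, this gives $\varphi''(u)\in\mathcal M$. Hence $\int\varphi''\rho\in\mathcal M$. The matrix $\int\varphi\rho''$ is obtained from $\int\varphi''\rho$ by subtracting a positive semidefinite matrix, so it also belongs to $\mathcal M$. ■

**Proposition 2.3** *Let $K=16\sqrt p\,\kappa$. If $N$ averaged Hessians cover $U(K)$, then $\nu\le N$.*

**Proof.** Let $H_1,\ldots,H_N$ correspond to these matrices by Proposition 2.2. Set $\delta=\gamma/(8\ell)\le1/8$, and choose $\zeta\in E$ with $\|\zeta\|\le1$ and $B\zeta=(s_{\min}/\sqrt p)\mathbf 1$.

For a unit vector $\xi\in C$, put $\tilde\xi=\xi+\delta\zeta$. The components of $B\tilde\xi$ lie between $\delta s_{\min}/\sqrt p$ and $2s_{\max}$, so $B\tilde\xi\in U(K)$. By (2.5), $\langle H_j\tilde\xi,\tilde\xi\rangle\ge\frac\gamma2\|\tilde\xi\|^2$ for some $j$. Therefore,

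$$\langle H_j\xi,\xi\rangle\ge\frac\gamma2(1-\delta)^2-\ell\delta(2+\delta)\ge\Big(\frac{49}{128}-\frac{17}{64}\Big)\gamma>0.\qquad■$$

## 3 Upper bounds

Let $p\ge3$, and let $K$ be as in Proposition 2.3. The idea of this section is the following. By homogeneity, the growth rates $\partial\ln\varphi/\partial\ln u_i$ sum to 2, so the largest $k+1$ of them sum to more than 1. A nonnegative function growing faster than linearly along a segment cannot be concave on it. This yields positive curvature in directions of which only $k+1$ components are prescribed. We mollify in order to make the estimates uniform.

Fix $\sigma\in(0,1/4)$, depending only on $p$, such that

$$\Big(1+\frac1p\Big)\Big(\frac{(1-\sigma)^2}{1+\sigma}-2p\sigma\Big)\ge1+\frac1{2p},\qquad(1-2\sigma)\Big(1+\frac1{2p}\Big)-(1+\sigma)^2\ge\frac1{4p}. \tag{3.1}$$

Fix also a mollifier $\rho$ supported in $[-\sigma,\sigma]^p$. For $w\in\mathbb R^p_{++}$ and $z>\sigma\mathbf 1$, set

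$$\psi_w(z)=\frac1{\varphi(w)}\int\varphi(w\circ(z+v))\rho(v)\,dv,\qquad a(w)=\psi_w'(\mathbf 1).$$

The function $\psi_w$ is smooth, positive and nondecreasing, and it does not change when $w$ is multiplied by a positive number. Monotonicity and homogeneity of $\varphi$ give

$$(1-\sigma)^2\le\psi_w(\mathbf 1)\le(1+\sigma)^2,\qquad\|\psi_w''(z)\|\le4\int\|\rho''\|\quad\forall\,z\in[2\sigma,1]^p. \tag{3.2}$$

For $t\ge0$ and $v\in[-\sigma,\sigma]^p$ we have $(1+t)\mathbf 1+v\ge(1+\frac t{1+\sigma})(\mathbf 1+v)$. Hence $\psi_w((1+t)\mathbf 1)\ge(1+\frac t{1+\sigma})^2\psi_w(\mathbf 1)$, and so

$$a(w)\ge0,\qquad\sum_ia_i(w)\ge\frac{2(1-\sigma)^2}{1+\sigma}. \tag{3.3}$$

Finally, a change of variables shows that for each $w$ and $z$ there is an averaged Hessian $M$ such that

$$\langle M(w\circ y),w\circ y\rangle=\varphi(w)\langle\psi_w''(z)y,y\rangle\quad\forall\,y\in\mathbb R^p. \tag{3.4}$$

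**Definition 3.1** An index set $S\subset\{1,\ldots,p\}$ is *dominant at* $w$ if $|S|\ge k+1$ and $a_i(w)\ge a_j(w)-4\sigma$ for all $i\in S$, $j\notin S$.

**Proposition 3.1** *There exist $\eta\in(0,1)$ and $N_0$, depending only on $p$, such that whenever $S$ is dominant at $w$, the set*

$$Q(w,S)=\{w\circ y\mid y\in[0,1+\eta]^p,\ y_i\ge1-\eta\ \ \forall\,i\in S\}$$

*is covered by $N_0$ averaged Hessians.*

**Proof.** Write $a=a(w)$. Dominance implies

$$\sum_ia_i\le\frac p{|S|}\sum_{i\in S}a_i+4p\sigma.$$

Since $2|S|\ge p+1$, (3.1) and (3.3) yield $\sum_{i\in S}a_i\ge1+1/(2p)$.

Let $Z=\{z\in[0,1]^p\mid z_i=1\ \forall\,i\in S\}$, and take $z\in Z$. As $a\ge0$, we have $\langle a,z\rangle\ge1+1/(2p)$. With $t=1-2\sigma$, Taylor's formula gives $s\in(0,t)$ such that

$$0<\psi_w(\mathbf 1-tz)=\psi_w(\mathbf 1)-t\langle a,z\rangle+\frac{t^2}2\langle\psi_w''(\mathbf 1-sz)z,z\rangle.$$

By (3.1) and (3.2),

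$$\langle\psi_w''(\mathbf 1-sz)z,z\rangle\ge\frac1{2p}.$$

The norm bound in (3.2) now provides $\eta\in(0,1)$, depending only on $p$, such that this quadratic form is positive at every $y$ with $\|y-z\|_\infty\le2\eta$.

Every $y$ in the definition of $Q(w,S)$ is within $\eta$ of $Z$ in the maximum norm. It remains to let $z$ run over an $\eta$-net of $Z$ and to use (3.4). ■

**Theorem 3.1** *Let the data of* (1.1) *have Lipschitz-continuous derivatives near $\bar x$, let LICQ and* (1.2) *hold, and let $p\ge3$.*

*Then $\nu\le c\,(1+\ln\kappa)^{p-2}$, where $c$ depends only on $p$.*

**Proof.** For $u\in U(K)$, choose $j$ minimizing $a_j(u)$. The complement $S$ of $\{j\}$ is dominant at $u$, because $p-1\ge k+1$. Scale $u$ so that its first component indexed by $S$ equals 1. All its components then lie in $[1/K,K]$.

Divide this interval at the powers of $1+\eta$. Group the scaled vectors according to $j$ and to the subintervals containing the other $p-2$ components indexed by $S$. There are $O((\ln K)^{p-2})$ groups.

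In each nonempty group, choose $w$ such that $(1+\eta)w_j$ is at least the supremum of $u_j$ over the group. The whole group then lies in $Q(w,S)$. Since covering is unaffected by positive scaling, Propositions 3.1 and 2.3 give the assertion. ■

This argument uses the linear order of the single free component. With several free components, a group may contain many incomparable vectors, so a different selection is needed. We shall take the points $w$ from a set cut out by $p-k-1$ equations. The next result, whose proof uses a variant of the normal map construction [14], shows that such points are enough.

**Proposition 3.2** *Let $b:\mathbb R^p_{++}\to\mathbb R^p$ be continuous with $\|b(\cdot)\|_\infty\le D$, and set*

$$r_i(w)=\max\Big\{0,\ \frac{w_i}{K\min_jw_j}-1\Big\},\qquad\beta(w)=b(w)+r(w).$$

*Then for every $u\in U(K)$ there exist $w\in U((1+2D)K)$ and an index set $S$ with $|S|\ge k+1$ such that*

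*(a) $w\ge u$ and $w_S=u_S$;*

*(b) $b_i(w)\ge b_j(w)$ for all $i\in S$, $j\notin S$;*

*(c) at least $p-k$ components of $\beta(w)$ coincide.*

**Proof.** Let $V$ be the orthogonal complement of $\mathbf 1$, and let $\pi_V$ be the projection onto it. For $d\in V$, let $m(d)$ be the $(k+1)$-th smallest component of $d$, and put

$$d^+=\max\{0,d-m(d)\mathbf 1\},\qquad d^-=\max\{0,m(d)\mathbf 1-d\}.$$

Then $d=\pi_V(d^+-d^-)$. Define the continuous map

$$G:V\to V,\qquad G(d)=\pi_V(\beta(u+d^+)-d^-).$$

Suppose that $G(d)=-td$ for some $t\ge0$. Put $w=u+d^+$ and $S=\{i\mid d_i^+=0\}$, so that $|S|\ge k+1$. For some $\alpha\in\mathbb R$,

$$\beta(w)=\alpha\mathbf 1+(1+t)d^--td^+. \tag{3.5}$$

For $i\in S$ we have $w_i=u_i\le K\min_ju_j\le K\min_jw_j$, and so $r_i(w)=0$.

Evaluating (3.5) at an index with $d_i=m(d)$ gives $|\alpha|\le D$. At indices $i\in S$ it then gives $d_i^-\le2D$. At indices $j\notin S$, where $d_j^-=0$, it gives $r_j(w)\le2D$. Consequently, $w\in U((1+2D)K)$. Since $\min_jw_j\le\max_ju_j$, the vectors $d^+$, $d^-$ and $d$ are bounded independently of $t$.

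Take a closed ball in $V$, centered at 0, whose radius $R$ exceeds the bound on $\|d\|$. If $G$ had no zero in this ball, Brouwer's theorem would give a fixed point of $-RG(\cdot)/\|G(\cdot)\|$, contradicting the bound. Thus $G(d)=0$ for some $d$.

For this $d$, (a) holds by construction, and (3.5) becomes $\beta(w)=\alpha\mathbf 1+d^-$. At most $k$ components of $d^-$ are nonzero, which proves (c). For $i\in S$ and $j\notin S$,

$$b_i(w)=\beta_i(w)\ge\alpha=\beta_j(w)\ge b_j(w),$$

which proves (b). ■

**Theorem 3.2** *For each semialgebraic family of problems* (1.1) *there exists $c>0$ with the following property. Let $\bar x$ be a local solution of a problem in the family, let the data have Lipschitz-continuous derivatives near $\bar x$, let LICQ and* (1.2) *hold, and let $p\ge3$.*

*Then $\nu\le c\,(1+\ln\kappa)^{\lfloor p/2\rfloor}$.*

**Proof.** There are finitely many possibilities for $A_+$ and $A_0$, so we may fix these sets. By (2.3), (2.4) and (S1), $\varphi$ is semialgebraic jointly in $u$ and $(\omega,\bar x,\bar\lambda,\bar\mu,\gamma)$.

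The map

$$a(w)=-\int\frac{\varphi(w\circ(\mathbf 1+v))}{\varphi(w)}\,\rho'(v)\,dv$$

need not be semialgebraic, so we approximate it. For $v,\tilde v\in[-\sigma,\sigma]^p$,

$$\mathbf 1+\tilde v\le(1+2\|\tilde v-v\|_\infty)(\mathbf 1+v).$$

By monotonicity and homogeneity, the quotient under the integral is therefore bounded and Lipschitz-continuous in $v$, uniformly in $w$ and $\varphi$. Hence one Riemann sum, with nodes and weights depending only on $p$, gives a map $b^0$ satisfying $\|b^0(w)-a(w)\|_\infty\le\sigma$ for all $w$. This map is continuous, invariant under positive scaling, and bounded by a constant depending only on $p$. It is semialgebraic jointly in $w$ and the parameters.

We apply Proposition 3.2 with $b=b^0+\theta$, where $\theta\in[-\sigma,\sigma]^p$ is chosen below. The constant $D$ depends only on $p$, and property (b) implies that $S$ is dominant at $w$. Define

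$$\Sigma=\{w\in U((1+2D)K)\mid w_p=1,\ \text{at least } p-k \text{ components of }\beta(w)\text{ coincide}\}.$$

For an index set $J$ with $|J|=p-k$, consider the map

$$w\mapsto(b^0(w)+r(w))_J\ \text{ modulo }\mathbb R\mathbf 1$$

on $\{w>0\mid w_p=1\}$. Its domain has dimension $p-1$, and its target has dimension $p-k-1$. By (S4), the values whose fibers have dimension at least $k+1$ form a set of dimension at most $p-k-2$, hence a null set. We can thus choose $\theta$ so that the class of $-\theta_J$ avoids this set for every $J$. Then $\dim\Sigma\le k$.

With $K$ and $\theta$ included among the parameters, the sets $\Sigma$ belong to one semialgebraic family. Divide the hyperplane $w_p=1$ into cells by the hyperplanes $w_i=(1+\eta)^j$, $i<p$. For each $i$, only $O(\ln K)$ integers $j$ are needed to enclose $\Sigma$ in bounded cells. By Lemma A.2, $\Sigma$ meets $O((\ln K)^k)$ cells, with a constant depending only on the family.

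For each such cell and each $S$, choose a point $\hat w$ of the cell at which $S$ is dominant, if there is one. Given $u\in U(K)$, take $w$ and $S$ from Proposition 3.2, and divide both $u$ and $w$ by $w_p$. Then $w\in\Sigma$, and a point $\hat w$ has been chosen for its cell and this $S$. Each ratio $w_i/\hat w_i$ lies between $(1+\eta)^{-1}$ and $1+\eta$, so (a) gives $u\in Q(\hat w,S)$.

By Proposition 3.1, $O((\ln K)^k)$ averaged Hessians cover $U(K)$. Proposition 2.3 completes the proof. ■

## 4 The lower bound

For $p\ge3$ and small $\delta>0$, put $W=I+\delta\mathbf 1\mathbf 1^{\mathrm T}$ and $x_-=\min\{0,x\}$. Consider the semialgebraic family

$$\text{minimize } f(x)=\prod_{i=1}^p\big((Wx)_i^2+\|x_-\|^2\big)^{1/p}-\delta^{-6}\|x_-\|^2\quad\text{subject to } x\in\mathbb R^p_+. \tag{4.1}$$

On the feasible set, $f$ is a squared geometric mean. The terms with $x_-$ control the generalized Hessians that come from infeasible points.

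**Theorem 4.1** *For every $p\ge3$ there exists $c>0$ such that the following holds for all sufficiently small $\delta>0$. The gradient of $f$ in* (4.1) *is Lipschitz-continuous and strongly semismooth. The solution $\bar x=0$ satisfies LICQ and* (1.2)*, with $p$ weakly active constraints and $\kappa\le2\delta^{-8}$.*

*Moreover, if $H_1,\ldots,H_N\in\Delta$ satisfy $\max_j\langle H_j\xi,\xi\rangle\ge0$ for all $\xi\in C$, then*

$$N\ge c\,(\ln(1/\delta))^{\lfloor p/2\rfloor}. \tag{4.2}$$

**Proof.** Let $P_i(x)=(Wx)_i^2+\|x_-\|^2$ and $P=\prod_iP_i^{1/p}$. If $\|x\|=1$ and $\delta\le1/(2\sqrt p)$, then

$$\sum_jx_j\ge1-2\sqrt p\,\|x_-\|,\qquad(Wx)_i\ge\delta-2\|x_-\|.$$

Considering the cases $\|x_-\|\le\delta/3$ and $\|x_-\|>\delta/3$, we obtain $P_i(x)\ge\delta^2/9$. Differentiation and homogeneity then give

$$\|P''(x)\|\le c_1\delta^{-4} \tag{4.3}$$

at all points with no zero components, where $c_1$ depends only on $p$.

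It follows that $f'$ is Lipschitz-continuous, and $\ell\le4\delta^{-6}$ for small $\delta$. The gradient is strongly semismooth at 0 by homogeneity, and elsewhere because it is piecewise $C^\infty$. On the orthant, $f(x)\ge\delta^2\|x\|^2$, so we may take $\gamma=2\delta^2$. Finally, $f'(0)=0$, so $\bar\mu=0$ and $C=\mathbb R^p_+$. This proves the first assertions.

The generalized Jacobian is unchanged when a null set is omitted from its definition [7]. By homogeneity, $\Delta=\operatorname{conv}(\Delta_1\cup\Delta_2)$, where $\Delta_1$ and $\Delta_2$ are the closures of the sets of Hessians at points with no zero components, inside and outside the orthant, respectively.

We test these matrices on the directions

$$\xi=W^{-1}y,\qquad y\in Y=[\sqrt\delta,1]^p.$$

Since $\xi_i=y_i-\delta\sum_jy_j/(1+p\delta)$, all components of $\xi$ lie in $[\sqrt\delta/2,1]$ for small $\delta$. In particular, $\xi\in C$. By (4.3),

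$$\langle H\xi,\xi\rangle\le c_1p\,\delta^{-4}-\tfrac12\delta^{-5}<0\quad\forall\,H\in\Delta_2. \tag{4.4}$$

For $x>0$, direct calculation gives

$$\langle f''(x)\xi,\xi\rangle=\frac2p\langle t,y\rangle^2-\sum_it_i^2y_i^2,\qquad t_i=\frac{\sqrt{2f(x)/p}}{(Wx)_i}. \tag{4.5}$$

For fixed $\delta$, these vectors $t$ lie in a compact subset of $\mathbb R^p_{++}$. So every element of $\Delta_1$ has the form (4.5) with some $t>0$.

Let $H\in\Delta$ be nonnegative on at least one test direction, and write it as a convex combination of elements of $\Delta_1\cup\Delta_2$. By (4.4), some elements of $\Delta_1$ occur with positive weights. Denote these weights by $\alpha_s$ and the corresponding vectors by $t^s$, and set

$$\tau_i=\Big(\sum_s\alpha_s(t_i^s)^2\Big)^{1/2}>0.$$

Minkowski's inequality gives $\sum_s\alpha_s\langle t^s,y\rangle^2\le\langle\tau,y\rangle^2$. Hence, for all test directions,

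$$\langle H\xi,\xi\rangle\le\frac2p\langle\tau,y\rangle^2-\sum_i\tau_i^2y_i^2.$$

Thus, in the coordinates $\ln y_i$, the test directions on which $H$ is nonnegative lie in a single translate of the set $\Gamma$ of Lemma A.3.

In these coordinates, $Y$ is a cube with edge $\Lambda=\frac12\ln(1/\delta)$. By that lemma, each $H_j$ is nonnegative on a part of the cube of volume at most $c_2\Lambda^{p-k}$. Therefore $\Lambda^p\le Nc_2\Lambda^{p-k}$, which is (4.2). ■

Together with Theorem 3.2, this shows that the largest value of $\nu$ among problems (4.1) with condition number at most $\kappa$ has exact order $(\ln\kappa)^{\lfloor p/2\rfloor}$ as $\kappa\to\infty$. Together with Theorem 3.1, it gives the worst case over all problems satisfying our assumptions for two values of $p$: the order is $\ln\kappa$ for $p=3$ and $(\ln\kappa)^2$ for $p=4$.

**Remark 4.1** In (4.1), homogeneity implies $\partial f'(x)\subset\Delta$ for every $x$. Suppose that the objective of the semismooth SQP subproblem is replaced by a maximum of $N$ quadratic functions whose matrices are generalized Hessians of $f$ at arbitrary points, such as previous iterates. Unless (4.2) holds, these matrices have a common feasible direction of negative curvature, and the subproblem is unbounded below.

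**Remark 4.2** The restriction $p\ge3$ is needed in Theorem 4.1, since otherwise one matrix is enough. For $p=0$, apply Lemma A.1 to $q-\frac\gamma4\|\cdot\|^2$. For $p=1$, $\varphi$ is a positive multiple of $u^2$, and Proposition 2.3 applies. For $p=2$, the ratio $\varphi(u)/(u_1u_2)$ attains a positive minimum $t$. Using the minorant $tu_1u_2$ in place of the expansion in the proof of Proposition 2.2 gives (2.5) with $\langle Mu,u\rangle=2tu_1u_2$.

## 5 Concluding Remarks

Under LICQ and quadratic growth, the number of generalized Hessians needed for (1.4) is at most polylogarithmic in the condition number, with an exponent governed by the number $p$ of weakly active constraints. For semialgebraic families and $p\ge3$, the worst-case exponent is exactly $\lfloor p/2\rfloor$.

For arbitrary data and $p\ge5$, we have shown only that the exponent lies between $\lfloor p/2\rfloor$ and $p-2$. Propositions 3.1 and 3.2 apply to such data. What is missing is a bound on the number of cells met by the set $\Sigma$, or by a sufficient subset of it.

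## 6 Appendix

The first lemma is a form of Bony's maximum principle [3]. We include its standard proof.

**Lemma A.1** *Let $\chi$ be a function on a Euclidean space, with gradient Lipschitz-continuous near 0. Suppose that $\chi(0)=0$ and $\liminf_{\zeta\to0}\chi(\zeta)/\|\zeta\|^2\ge0$.*

*Then for each $\varepsilon>0$ there is a point where $\chi'$ is differentiable and $\chi''+\varepsilon I$ is positive semidefinite.*

**Proof.** The function $\chi_\varepsilon=\chi+\frac\varepsilon2\|\cdot\|^2$ is positive on the boundary of a small ball centered at 0. For all small $v$, the function $\chi_\varepsilon-\langle v,\cdot\rangle$ therefore attains its minimum over the ball at an interior point, where $\chi_\varepsilon'=v$. The image of the set of these minimizers under the Lipschitz-continuous map $\chi_\varepsilon'$ contains a ball, so this set is not null. By Rademacher's theorem, it contains a point of differentiability of $\chi'$. The usual second-order necessary condition at that point gives the assertion. ■

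The second lemma is an elementary case of the cell-counting estimates of real algebraic geometry; cf. [13].

**Lemma A.2** *For each semialgebraic family of subsets of $\mathbb R^d$ and each integer $j\ge0$, there exists $c$ with the following property. If $\mathbb R^d$ is divided into closed cells by at most $s\ge1$ hyperplanes perpendicular to each coordinate axis, then any member $\Sigma$ of the family with $\dim\Sigma\le j$ meets at most $cs^j$ cells.*

**Proof.** We use induction on $j$, for all families simultaneously. For $j=0$, the number of points is bounded by (S3), and each point lies in at most $2^d$ cells.

Let $j\ge1$. By (S4), only finitely many hyperplanes perpendicular to an axis meet $\Sigma$ in a set of dimension $j$. Shift the grid slightly to avoid them. This costs a factor of at most $3^d$, since each shifted cell meets at most that many original cells.

A cell meeting $\Sigma$ either contains a whole connected component of $\Sigma$ in its interior, or meets the section of $\Sigma$ by a grid hyperplane. The number of cells of the first kind is bounded by (S3). There are at most $ds$ sections. They belong to one semialgebraic family and have dimension at most $j-1$, so by induction each meets $O(s^{j-1})$ cells. ■

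**Lemma A.3** *Let $p\ge3$, $k=\lfloor p/2\rfloor$, and*

$$\Gamma=\Big\{s\in\mathbb R^p\ \Big|\ 2\Big(\sum_ie^{s_i}\Big)^2\ge p\sum_ie^{2s_i}\Big\}.$$

*Then the intersection of $\Gamma$ with any axis-parallel cube of edge $\Lambda$ has volume at most $c_2\Lambda^{p-k}$, where $c_2$ depends only on $p$.*

**Proof.** At the cost of a factor $p!$, assume that $s_1\ge\ldots\ge s_p$. Put $z_i=e^{s_i}$ and $t_i=s_1-s_i$. The identity

$$k\sum_{i\le k}z_i^2-\Big(\sum_{i\le k}z_i\Big)^2=\sum_{i<j\le k}(z_i-z_j)^2$$

shows that for $s\in\Gamma$,

$$\Big(\frac p2-k\Big)z_1^2+(z_1-z_k)^2\le\Big(\sum_{i\le p}z_i\Big)^2-\Big(\sum_{i\le k}z_i\Big)^2\le2p^2z_1z_{k+1}.$$

Hence

$$0\le t_2\le\ldots\le t_{k+1},\qquad\frac p2-k+(1-e^{-t_k})^2\le2p^2e^{-t_{k+1}}. \tag{A.1}$$

The set of $(t_2,\ldots,t_{k+1})$ satisfying (A.1) has finite $k$-dimensional volume. Indeed, for odd $p$ it is bounded. For even $p$ we have $k\ge2$, and as $t_{k+1}\to\infty$, the variables $t_2,\ldots,t_k$ are all $O(e^{-t_{k+1}/2})$.

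The change of variables from $s$ to $(s_1,t_2,\ldots,t_{k+1},s_{k+2},\ldots,s_p)$ preserves volume. On the cube, each of the $p-k$ variables $s_1,s_{k+2},\ldots,s_p$ ranges over an interval of length $\Lambda$. The estimate follows. ■
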